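# SHARP SPECTRAL GUARANTEES FOR MOMENT-MATCHING CALIBRATION CORESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PPCC algorithm chooses $N$ of $M$ calibration samples and guarantees a squared moment discrepancy at most the mean discrepancy of uniform sampling. Its certified gain over that baseline never exceeds a $1/N$ fraction. We determine the best guarantee obtainable from the radius $R$ of the pool and its covariance eigenvalues $\lambda_j$. Let $\psi(b)=b(1-b)$ for $b\le 1/2$ and $\psi(b)=1/4$ otherwise, and put $\Psi=\sum_j\psi(N\lambda_j/R^2)$. A deterministic polynomial-time algorithm finds $N$ distinct, equally weighted samples whose mean has squared error at most $R^2(\Psi+3/4)/N^2$. For selectors with equal inclusion probabilities, this is minimax optimal for every spectrum and budget, up to the additive $3/4$. For arbitrary selectors it is always optimal within a factor two and that additive term, and it is asymptotically exact for every fixed spectrum of infinite rank. A randomized variant attains the bound in expectation within a factor $1+O(\varepsilon)$, at the asymptotic cost of PPCC when $\varepsilon$ is fixed and the dimension is at least $N^2$.

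## 1 INTRODUCTION

Post-training quantization compares candidate configurations on a small calibration coreset. Anonymous (2026) bounds the effect of the coreset on these comparisons through a weighted moment discrepancy $J_2$. The selection problem is then geometric: choose $N$ of $M$ vectors, without repetition or reweighting, so that their mean is close to the pool mean. The main guarantee of that paper (Thm. 4.2 there) says that its greedy selector, PPCC, does at least as well as uniform sampling does on average. This bound has order $1/N$ regardless of the shape of the pool.

Stronger bounds are known for bounded features. The sharp constant in terms of the dimension was found by Tinarrage (2026) and Pinasco (2026), but calibration features have far more coordinates than there are samples. Low-rank thinning (Carrell et al., 2025) and convex-order balancing (Ercan, 2026) exploit the spectrum instead, with constants that are not sharp. Appx. A compares these results with ours quantitatively. They leave a basic question: *given the radius and the spectrum of a pool, exactly how well can $N$ of its points be guaranteed to match its mean?*

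The **first** contribution is a rounding inequality with leading constant one (Thm. 3.4). It concerns a walk that always follows a least eigenvector of the active Gram matrix. The proof subtracts a growing multiple of the identity from that matrix and pays for the subtraction with a concave spectral potential.

The **second** contribution is the resulting coreset guarantee (Thm. 4.1). We extend it to pools with outliers (Thm. 4.2) and give a fast randomized implementation (Thm. 4.3).

The **third** contribution is a set of matching lower bounds (Thm. 5.1). They identify the asymptotic minimax discrepancy, including its constant (Cor. 5.2).

## 2 MOMENT-MATCHING CORESETS

### 2.1 Problem Formulation

A pool is an indexed family of features $\phi_1,\dots,\phi_M\in\mathbb R^D$, which need not be distinct. In the quantization application these are sensitivity-weighted activation moments. Write

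$$
\bar\phi=\frac1M\sum_i\phi_i,\qquad y_i=\phi_i-\bar\phi,\qquad \Sigma=\frac1M\sum_i y_iy_i^\top,\qquad V_\phi=\operatorname{Tr}\Sigma .
$$

Fix $1\le N\le M/2$ and let $p=N/M$. A coreset is a set $\mathcal S\subseteq[M]$ of size $N$, with discrepancy

$$
J_2(\mathcal S)=\frac1{2N^2}\Big\|\sum_{i\in\mathcal S}y_i\Big\|^2 .
$$

For a uniformly random coreset, the one- and two-point inclusion probabilities and $\sum_i y_i=0$ give

$$
\mathbb E\Big\|\sum_{i\in\mathcal S}y_i\Big\|^2=\kappa\sum_i\|y_i\|^2,\qquad \kappa=\frac{N(M-N)}{M(M-1)} . \tag{1}
$$

Let $J_{\rm rand}=\kappa MV_\phi/(2N^2)$ be the corresponding mean of $J_2$. For $M\ge4$, the PPCC guarantee is

$$
J_2\le\Phi_1=J_{\rm rand}-\frac{(M-N)(M-2N)}{2N^2(M-1)(M-2)}\Big(V_\phi-\min_i\|y_i\|^2\Big).
$$

In particular, $\Phi_1\ge(1-1/N)J_{\rm rand}$ for every pool.

Running times below count exact real operations, with cost $O(n^3)$ for a symmetric eigendecomposition of order $n$.

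### 2.2 The Spectral Benchmark

Suppose the features lie in a ball of radius $R>0$ with any center. One may always take $R=\max_i\|y_i\|$ unless all features coincide. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, so that $\sum_j\lambda_j\le R^2$. Define

$$
b_j=\frac{N\lambda_j}{R^2},\qquad
\psi(b)=\begin{cases}b(1-b),&0\le b\le\frac12,\\[2pt] \frac14,&b\ge\frac12,\end{cases}
$$

$$
\Psi=\sum_j\psi(b_j),\qquad \Psi'=\sum_j\min\Big\{(1-p)b_j,\ \frac14\Big\}. \tag{2}
$$

In units of $R^2/(2N^2)$, uniform sampling pays $\frac{M-N}{M-1}b_j$ in direction $j$. Both sums in (2) cap the payment at $1/4$. The sum $\Psi$ is the minimax benchmark for large pools, while $\Psi'$ retains the finite-population correction.

## 3 SPECTRAL ROUNDING ANALYSIS

Throughout this section, $\mathbf V$ is a matrix with columns $v_1,\dots,v_m$ of norm at most one, $G=\mathbf V^\top\mathbf V$, and $h$ is a fixed offset vector. We round a point $q^0\in[0,1]^m$ with integer coordinate sum to a point $z\in\{0,1\}^m$ with the same sum.

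### 3.1 Profiles and Scatter Matrices

A *profile* is a pair $(f,\chi)$ with three properties:

- $f:[0,1]\to[0,\infty)$ is concave and positive on $(0,1)$.
- $\chi:[0,\infty)\to[0,\frac14]$ is continuous, concave and nondecreasing, with $\chi(0)=0$.
- $\chi(f(x))\ge x(1-x)$ for all $x\in[0,1]$.

We use the two profiles

$$
\big(f(x),\chi(b)\big)=\big(x,\ \psi(b)\big)\qquad\text{and}\qquad\big(f(x),\chi(b)\big)=\big(x(1-x),\ \min\{b,\tfrac14\}\big). \tag{3}
$$

For $B\succeq0$, put $T(B)=\operatorname{Tr}\chi(B)$. Let $T_\sigma(B)=\sigma T(B/\sigma)$ for $\sigma>0$, and $T_0(B)=0$. These quantities depend only on the nonzero eigenvalues of $B$. For weights $a_i\ge0$ and vectors $w_i$, define the scatter matrix

$$
\operatorname{Sc}(a;w)=\sum_i a_i(w_i-\bar w)(w_i-\bar w)^\top,\qquad \bar w=\frac{\sum_i a_iw_i}{\sum_i a_i},
$$

with $\operatorname{Sc}(0;w)=0$.

**Lemma 3.1 (Concavity and Superadditivity).** *Let $\sigma,\tau\ge0$.*

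*(a) The map $a\mapsto T_\sigma(\operatorname{Sc}(a;w))$ is concave and is nondecreasing in each weight.*

*(b) If $B,C\succeq0$, then $T_{\sigma+\tau}(B+\tau C)\ge T_\sigma(B)+\tau T(C)$.*

These are consequences of standard trace inequalities, proved in Appx. B.1 for completeness.

### 3.2 The Least-Eigenvector Walk

For $q\in[0,1]^m$ with integer sum, let $A=A(q)=\{i:0<q_i<1\}$. This set never has exactly one element. Define

$$
E_A=\Big\{u:\operatorname{supp}u\subseteq A,\ \sum_iu_i=0\Big\},\qquad
\theta(q)=\min_{u\in E_A,\ \|u\|=1}\|\mathbf Vu\|^2,
$$

with $\theta(q)=\infty$ when $A$ is empty. The deterministic mode of Alg. 1 uses the potential $P$ defined in Sec. 3.3.

> **Algorithm 1: Least-Eigenvector Rounding**
>
> Set $q\leftarrow q^0$. While $A(q)\ne\varnothing$:
>
> 1. Set $t\leftarrow\theta(q)$ and find a unit vector $u\in E_{A(q)}$ with $\|\mathbf Vu\|^2=t$.
> 2. Find the largest $\delta_+,\delta_->0$ such that $q^\pm=q\pm\delta_\pm u\in[0,1]^m$.
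> 3. *Randomized mode:* move to $q^\pm$ with probability $\delta_\mp/(\delta_++\delta_-)$.
>    *Deterministic mode:* move to an endpoint minimizing $P(q^\pm,t)$.
>
> Return $z=q$.

**Connection to Balanced Sampling.** While $t=0$, the randomized walk is the flight phase of the cube method (Deville & Tillé, 2004). Continuing along a least singular vector is the idea of WAVE sampling (Jauslin & Tillé, 2020), which applies it to a spatial stratification matrix. Our additions are the potential, the inequality it proves, and the derandomization.

### 3.3 The Potential

Let $A=A(q)$ be nonempty, let $G_A$ be the corresponding principal submatrix of $G$, and set $F=\operatorname{diag}(f(q_i))_{i\in A}$. In $\mathbb R^A$, let $\Pi$ and $\Pi_F$ be the orthogonal projections onto $\mathbf 1^\perp$ and $(F^{1/2}\mathbf 1)^\perp$. For $0\le t\le\theta(q)$, define

$$
H(q,t)=\Pi(G_A-tI)\Pi,\qquad K(q,t)=\Pi_FF^{1/2}(G_A-tI)F^{1/2}\Pi_F .
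$$

Both matrices are positive semidefinite, because the ranges of $\Pi$ and $F^{1/2}\Pi_F$ lie in $E_A$. When $A$ is empty, set $H=K=0$. With $s(q)=\sum_iq_i(1-q_i)$, the potential is

$$
P(q,t)=\|h+\mathbf V(q-q^0)\|^2+t\,s(q)+\Omega(q,t), \tag{4}
$$

$$
\Omega(q,t)=\begin{cases}T_{1-t}\big(K(q,t)\big)+\dfrac{1-t}4+\dfrac12,&t\le1,\\[6pt]\dfrac12\operatorname{Tr}H(q,t),&t>1.\end{cases}
$$

The term $t\,s(q)$ is the exact cost of the component $tI$ of the Gram matrix under any unbiased rounding. The reserve $\Omega$ covers the remainder $G_A-tI$, whose diagonal entries are at most $1-t$.

**Lemma 3.2 (Raising the Level).** *If $A(q)\neq\varnothing$ and $0\le t\le t'\le\theta(q)$, then $P(q,t')\le P(q,t)$.*

**Lemma 3.3 (Taking a Step).** *Let $t=\theta(q)<\infty$, and let $q'$ result from one randomized step. Then $A(q')\subsetneq A(q)$, $\theta(q')\ge t$, $\mathbb Eq'=q$, and $\mathbb EP(q',t)\le P(q,t)$.*

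**Theorem 3.4 (Spectral Rounding).** *Alg. 1 stops within $m$ steps at a point $z\in\{0,1\}^m$ with $\sum_iz_i=\sum_iq_i^0$. In deterministic mode, run with any profile,*

$$
\|h+\mathbf V(z-q^0)\|^2\le\|h\|^2+\operatorname{Tr}\chi\big(\operatorname{Sc}(f(q^0);v)\big)+\frac34, \tag{5}
$$

*where $f$ acts coordinatewise. In randomized mode, $\mathbb Ez=q^0$, and (5) holds in expectation for every profile.*

**Remark.** The proofs are in Appx. B.2–B.4. The randomized mode uses neither the profile nor the offset.

## 4 SPECTRAL MOMENT MATCHING

**Main Guarantee.** Starting the walk from uniform inclusion probabilities gives our main result.

**Theorem 4.1 (Spectral Moment-Matching Guarantee).** *For every pool in a ball of radius $R$, a deterministic algorithm finds, in $O(M^2D+M^4)$ operations, a coreset $\mathcal S$ of size $N$ with*

$$
\boxed{\,J_2(\mathcal S)\le\frac{R^2}{2N^2}\Big(\min\{\Psi,\Psi'\}+\frac34\Big).\,} \tag{6}
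$$

*A randomized algorithm of the same cost includes every index with probability exactly $N/M$ and satisfies (6) in expectation. The constant $3/4$ cannot be lowered.*

**Remark.** Appx. B.5 contains the proof. The bound is strictly below $\Phi_1$ as soon as $(1-p)b_1>2$. Indeed, in that case $\Psi'+\frac34<(1-p)\sum_jb_j-1\le 2N^2\Phi_1/R^2$. For any fixed summable spectrum, dominated convergence gives $\Psi=o(N)$, so (6) is $o(1/N)$. Running PPCC as well and keeping the better coreset secures the smaller of (6) and $\Phi_1$. The improvement passes to quantization price gaps through Lem. 4.1 of Anonymous (2026), whose moment term is proportional to $\sqrt{J_2}$.

**Outliers.** A few extreme samples can inflate $R$. The next theorem applies the spectral bound to any chosen part of the pool and charges the remaining variance at the uniform-sampling rate.

**Theorem 4.2 (Guarantee with Outliers).** *Let $\mathcal L\subseteq[M]$ have $m\ge1$ elements, whose features lie in a ball of radius $R_{\mathcal L}$ and have covariance $\Sigma_{\mathcal L}$. A deterministic polynomial-time algorithm finds a coreset of size $N$ with*

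$$
2N^2J_2(\mathcal S)\le\kappa\big(MV_\phi-m\operatorname{Tr}\Sigma_{\mathcal L}\big)+R_{\mathcal L}^2\Big[\operatorname{Tr}\psi\Big(\frac{pm\,\Sigma_{\mathcal L}}{R_{\mathcal L}^2}\Big)+\frac34\Big],
$$

*where the last term is zero if $R_{\mathcal L}=0$.*

**Remark.** See Appx. B.6. A singleton $\mathcal L$ recovers $J_2\le J_{\rm rand}$, and $\mathcal L=[M]$ recovers the $\Psi$ bound in (6).

**Running Time.** The quartic cost can be confined to $O(N/\varepsilon)$ points.

**Theorem 4.3 (Fast Selection).** *For $0<\varepsilon\le1$, a randomized algorithm returns a coreset of size $N$, includes every index with probability exactly $N/M$, and satisfies*

$$
\mathbb EJ_2(\mathcal S)\le\frac{R^2}{2N^2}\Big((1+8\varepsilon)\Psi+\frac34\Big).
$$

*It uses $O(NMD+MN^3+N^2D/\varepsilon^2+N^4/\varepsilon^4)$ operations.*

**Remark.** The proof is in Appx. B.7. For fixed $\varepsilon$ and $N^2\le D$, the cost is $O(NMD)$, the same order as PPCC.

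## 5 MINIMAX OPTIMALITY

Now prescribe $R$ and a sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_1>0$ and $\sum_j\lambda_j\le R^2$. Define $b_j$ and $\Psi$ from this sequence as in Sec. 2.2. Let $\mathcal P$ consist of all pools, of any size $M\ge2N$ and any dimension, that lie in a ball of radius $R$ and whose $j$-th covariance eigenvalue is at most $\lambda_j$ for every $j$. Set

$$
\mathfrak M_N=\sup_{\mathcal P}\ \min_{|\mathcal S|=N}\frac{2N^2J_2(\mathcal S)}{R^2},\qquad
\mathfrak M_N^{\rm eq}=\sup_{\mathcal P}\ \min_{\nu}\ \mathbb E_{\mathcal S\sim\nu}\frac{2N^2J_2(\mathcal S)}{R^2}.
$$

Here $\nu$ ranges over laws on $N$-subsets with all inclusion probabilities equal to $N/M$. Neither definition limits computation.

**Theorem 5.1 (Matching Lower Bounds).** *Let $\ell=\min\{b_1,\sqrt\Psi\}$. For every such spectrum and every $N\ge1$,*

$$
\Psi\le\mathfrak M_N^{\rm eq}\le\Psi+\frac34,\qquad\quad
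\max\Big\{\frac12,\ 1-\frac1\ell\Big\}\,\Psi\le\mathfrak M_N\le\Psi+\frac34 .
$$

**Corollary 5.2 (Exact Minimax Constant).** *If $N\ge(R^2/\lambda_1)^2$, then*

$$
\Psi-\sqrt\Psi\le\mathfrak M_N\le\Psi+\tfrac34 .
$$

*If all $\lambda_j$ are positive, then $\mathfrak M_N/\Psi\to1$ as $N\to\infty$. In particular, let $\lambda_j=cR^2j^{-\alpha}$ with $\alpha>1$ and $0<c\le1/\zeta(\alpha)$. Then*

$$
\sup_{\mathcal P}\min_{|\mathcal S|=N}J_2(\mathcal S)\sim\frac{\alpha^2(2c)^{1/\alpha}}{4(\alpha-1)(2\alpha-1)}\,R^2N^{-2+1/\alpha}.
$$

**Remark.** The proofs are in Appx. B.8 and B.9. The lower bounds take $M$ large relative to $N$. At a fixed sampling fraction, $\Psi'$ can be smaller than $\Psi$.

## 6 CONCLUSION

Up to the factor $R^2/(2N^2)$, the worst-case discrepancy of equal-weight moment matching is governed by $\sum_j\psi(N\lambda_j/R^2)$, and a least-eigenvector walk attains this value with leading constant one. We have not determined the exact constant at a fixed ratio $N/M$, or for unrestricted selectors when $N\lambda_1/R^2$ stays bounded. The results are theoretical, and no claim is made about downstream quantization accuracy.

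## A RELATED WORK

All bounds in this appendix refer to $2N^2J_2/R^2$.

**Herding and Calibration.** PPCC (Anonymous, 2026) combines herding (Welling, 2009) with the method of conditional expectations. We take the objective from that paper and reuse its derandomization in Appx. B.6.

**Dimension-Dependent Bounds.** Building on Ambrus et al. (2016) and the rounding inequality of Tinarrage (2026), Pinasco (2026, Thm. 1.1) gives the sharp bound $\lfloor(D+1)^2/4\rfloor/D$, uniformly in $N$, for zero-sum families in a centered ball. Since $\Psi\le D/4$, Thm. 4.1 yields $(D+3)/4$, which exceeds their constant by at most $1/4$. Their bound is therefore slightly better when only the dimension is known. Ours does not depend on $D$ and is smaller by an unbounded factor when the spectrum decays.

**Spectral Bounds.** The Gram–Schmidt walk (Bansal et al., 2019) gives ridge-type covariance bounds (Harshaw et al., 2024). Using this walk, Carrell et al. (2025, Thm. 1) obtain $O(r+1)+(M-N)b_{r+1}$ with constant probability, for any chosen $r$. Thm. 4.1 gives deterministically, for all $r$ at once,

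$$
\frac{r+3}4+(1-p)\sum_{j>r}b_j .
$$

The tail term is at most $(M-N)b_{r+1}$ and stays bounded as $M$ grows with the spectrum fixed.

Ercan (2026, Thm. 1.6) constructs $N$ exchangeable samples with exact marginals, repetitions allowed, whose empirical mean $\hat g$ of any test function $g$ satisfies

$$
\operatorname{Var}\hat g\le\inf_v\Big\{\frac{2.038\,\Delta^2}{N^2}\|v\|^2+\frac{5.569}N\operatorname{Var}\big(g-\langle v,\phi\rangle\big)\Big\},
$$

where $\Delta$ is the feature diameter. Summing over principal coordinates gives

$$
\sum_j\Big(\frac{R^2}{2.038\,\Delta^2}+\frac1{5.569\,b_j}\Big)^{-1}.
$$

If $R$ is the smallest enclosing radius, Jung's theorem gives $\Delta^2\ge2R^2$, and each summand is at least $5\psi(b_j)$. The better of our coreset and PPCC's achieves $\Psi+3/4$ and also $4\Psi$, because either $\Psi\ge1/4$ or $\sum_jb_j\le2\Psi$. Ercan's law controls all test functions simultaneously, which we do not attempt.

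Eigenvalue bounds for quadratic forms on the cube also arise for MaxCut and positive discrepancy; see Janzer et al. (2026). To our knowledge, the minimax function $\psi$ for subset selection has not been identified before.

## B PROOFS

### B.1 Proof of Lem. 3.1

By Weyl's monotonicity theorem, $T$ is nondecreasing in the Loewner order. For concavity, let $B=\beta B_1+(1-\beta)B_2$ with $\beta\in[0,1]$, and let $(e_j)$ be an orthonormal eigenbasis of $B$. Concavity of $\chi$, followed by Jensen's inequality $\chi(e^\top B_ke)\ge e^\top\chi(B_k)e$ for unit $e$, gives

$$
T(B)\ge\beta\sum_j\chi(e_j^\top B_1e_j)+(1-\beta)\sum_j\chi(e_j^\top B_2e_j)\ge\beta T(B_1)+(1-\beta)T(B_2).
$$

(a) For every vector $e$,

$$
e^\top\operatorname{Sc}(a;w)\,e=\min_{c\in\mathbb R}\sum_ia_i\big(\langle e,w_i\rangle-c\big)^2 .
$$

The right side is concave and nondecreasing in $a$. Thus $\operatorname{Sc}(\cdot\,;w)$ has both properties in the Loewner order, and composition with $T_\sigma$ preserves them.

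(b) The case $\tau=0$ is trivial, and the case $\sigma=0$ follows from monotonicity. Otherwise, apply concavity to

$$
\frac{B+\tau C}{\sigma+\tau}=\frac\sigma{\sigma+\tau}\cdot\frac B\sigma+\frac\tau{\sigma+\tau}\,C. \qquad\square
$$

### B.2 Proof of Lem. 3.2

We must show that $\Omega(q,t)-\Omega(q,t')\ge(t'-t)s(q)$. Splitting the interval at $1$ if necessary leaves two cases.

*Case $t<t'\le1$.* Put $C=\Pi_FF\Pi_F$, so that $K(q,t)=K(q,t')+(t'-t)C$. Lem. 3.1(b) gives

$$
T_{1-t}(K(q,t))\ge T_{1-t'}(K(q,t'))+(t'-t)T(C).
$$

The matrix $C$ is the compression of $F$ to a hyperplane. By Cauchy interlacing, its $j$-th largest eigenvalue is at least the $(j+1)$-th largest diagonal entry of $F$. Since $\chi\le1/4$,

$$
T(C)\ge\sum_{i\in A}\chi(f(q_i))-\frac14\ge s(q)-\frac14 .
$$

The term $(1-t)/4$ in $\Omega$ supplies the missing $(t'-t)/4$.

*Case $1\le t<t'$.* Let $n=|A|\ge2$ and

$$
\omega(r)=\tfrac12\operatorname{Tr}H(q,r)=\tfrac12\big(\operatorname{Tr}(\Pi G_A\Pi)-r(n-1)\big).
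$$

As $\operatorname{Tr}(\Pi G_A\Pi)\le\operatorname{Tr}G_A\le n$, we have $\omega(1)\le\frac12=\Omega(q,1)$. Hence $\Omega(q,t)\ge\omega(t)$, while $\Omega(q,t')=\omega(t')$. Finally,

$$
\omega(t)-\omega(t')=(t'-t)\frac{n-1}2\ge(t'-t)\frac n4\ge(t'-t)s(q).\qquad\square
$$

### B.3 Proof of Lem. 3.3

Write $q'=q+\delta u$, $A=A(q)$ and $A'=A(q')$. The transition probabilities give $\mathbb E\delta=0$. At least one active coordinate reaches $0$ or $1$, and inactive coordinates do not move. Therefore $A'\subsetneq A$ and $E_{A'}\subseteq E_A$, which gives $\theta(q')\ge t$.

Since $\|u\|=1$ and $\|\mathbf Vu\|^2=t$,

$$
\mathbb E\|h+\mathbf V(q'-q^0)\|^2=\|h+\mathbf V(q-q^0)\|^2+t\,\mathbb E\delta^2,\qquad \mathbb Es(q')=s(q)-\mathbb E\delta^2 .
$$

These changes cancel in (4). It remains to prove $\mathbb E\Omega(q',t)\le\Omega(q,t)$.

*Case $t>1$.* The number $\operatorname{Tr}H(q,t)$ is the trace on $E_A$ of the quadratic form $x\mapsto\|\mathbf Vx\|^2-t\|x\|^2$, which is nonnegative there. Restricting the form to $E_{A'}$ cannot increase its trace.

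*Case $t\le1$.* Let $W=H(q,t)^{1/2}$, with columns $(w_i)_{i\in A}$. Then

$$
\Big\|\sum_{i\in A}x_iw_i\Big\|^2=\|\mathbf Vx\|^2-t\|x\|^2\qquad(x\in E_A). \tag{7}
$$

Put $a=(f(q_i))_{i\in A}$ and $Z=WF^{1/2}\Pi_F$. The range of $F^{1/2}\Pi_F$ lies in $E_A$, so (7) gives $Z^\top Z=K(q,t)$. Also,

$$
ZZ^\top=W\Big(F-\frac{aa^\top}{\sum_ia_i}\Big)W^\top=\operatorname{Sc}(a;w).
$$

The two products have the same nonzero eigenvalues, so

$$
T_{1-t}(K(q,t))=T_{1-t}(\operatorname{Sc}(a;w)). \tag{8}
$$

The derivation of (8) uses only (7), which remains valid on $E_{A'}$. Hence (8) also holds at $q'$, with the same vectors $w_i$ restricted to $A'$; both sides vanish if $A'$ is empty. Adding the nonnegative weights $f(q_i')$ for $i\in A\setminus A'$ and applying Lem. 3.1(a) gives

$$
T_{1-t}(K(q',t))\le T_{1-t}(\operatorname{Sc}(a';w)),\qquad a'=(f(q'_i))_{i\in A}.
$$

Concavity of $f$ gives $\mathbb Ea'\le a$ coordinatewise. By Jensen's inequality and Lem. 3.1(a), the expectation of the right side is at most the quantity in (8). $\square$

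### B.4 Proof of Thm. 3.4

Every step preserves the coordinate sum and freezes a coordinate, so there are at most $m$ steps. In randomized mode the iterates form a martingale, and thus $\mathbb Ez=q^0$.

Let $q^k$ be the $k$-th iterate. Set $t_0=0$ and $t_k=\theta(q^{k-1})$ for each step $k$ that is taken. Lem. 3.3 shows that $t_{k-1}\le t_k\le\theta(q^k)$. Lems. 3.3 and 3.2 then give

$$
\mathbb E\big[P(q^k,t_k)\mid q^0,\dots,q^{k-1}\big]\le P(q^{k-1},t_k)\le P(q^{k-1},t_{k-1}).
$$

In deterministic mode the same inequalities hold without the expectation, because the smaller endpoint value is at most the weighted average.

At termination, $P\ge\|h+\mathbf V(z-q^0)\|^2$ because $\Omega\ge0$. At $t=0$ the vectors $w_i=v_i$ satisfy (7). Hence (8) and Lem. 3.1(a) yield

$$
P(q^0,0)\le\|h\|^2+T\big(\operatorname{Sc}(f(q^0);v)\big)+\tfrac34.\qquad\square
$$

### B.5 Proof of Thm. 4.1

Let $c$ be the center of the ball. Apply Thm. 3.4 with $v_i=(\phi_i-c)/R$, $q^0=p\mathbf 1$ and $h=0$, and set $\mathcal S=\{i:z_i=1\}$. Then $|\mathcal S|=N$ and

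$$
\mathbf V(z-q^0)=\frac1R\sum_{i\in\mathcal S}y_i,\qquad\operatorname{Sc}(f(q^0);v)=\frac{Mf(p)}{R^2}\,\Sigma .
$$

The two profiles in (3) give $\Psi$ and $\Psi'$, respectively. In deterministic mode, use the profile with the smaller value. The Gram matrix costs $O(M^2D)$, and each of at most $M$ steps costs $O(M^3)$.

For sharpness of $3/4$, take $D=1$, equally many features at $R$ and $-R$, and $N$ odd. Then $\Psi=\Psi'=1/4$, while every coreset has $2N^2J_2\ge R^2$. $\square$

### B.6 Proof of Thm. 4.2

Let $\bar y_{\mathcal L}$ be the mean of $y_i$ over $\mathcal L$. Set $\tilde y_i=\bar y_{\mathcal L}$ for $i\in\mathcal L$, and $\tilde y_i=y_i$ otherwise. Then

$$
\sum_i\tilde y_i=0,\qquad\sum_i\|\tilde y_i\|^2=MV_\phi-m\operatorname{Tr}\Sigma_{\mathcal L}.
$$

For $k\ge0$, define $g(k)=R_{\mathcal L}^2\big[\operatorname{Tr}\psi(k\Sigma_{\mathcal L}/R_{\mathcal L}^2)+\frac34\big]$, with $g=0$ if $R_{\mathcal L}=0$. This function is concave and differentiable. Let $\tilde g\ge g$ be its tangent line at $pm$, and put

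$$
\Lambda(\mathcal S')=\Big\|\sum_{i\in\mathcal S'}\tilde y_i\Big\|^2+\tilde g\big(|\mathcal S'\cap\mathcal L|\big).
$$

By (1), the mean of $\Lambda$ over uniform $N$-subsets equals the claimed bound. Since $\Lambda$ is quadratic in the membership indicators, its mean under uniform completion of any partial subset is computable in polynomial time. Add indices one at a time, always minimizing this conditional mean. The resulting $\mathcal S'$ has $\Lambda(\mathcal S')$ at most the claimed bound.

If $R_{\mathcal L}=0$, then $\tilde y_i=y_i$ for all $i$, and we return $\mathcal S'$. Otherwise let $k=|\mathcal S'\cap\mathcal L|$. Translate and scale the features in $\mathcal L$ into the unit ball, and apply Thm. 3.4 with the first profile and

$$
q^0=\frac km\mathbf 1,\qquad h=\frac1{R_{\mathcal L}}\sum_{i\in\mathcal S'}\tilde y_i .
$$

Replace $\mathcal S'\cap\mathcal L$ by the $k$ indices selected, and call the result $\mathcal S$. Then $\sum_{i\in\mathcal S}y_i=R_{\mathcal L}\big(h+\mathbf V(z-q^0)\big)$. Inequality (5) gives

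$$
2N^2J_2(\mathcal S)\le R_{\mathcal L}^2\|h\|^2+g(k)\le\Lambda(\mathcal S').\qquad\square
$$

### B.7 Proof of Thm. 4.3

If $p\ge\varepsilon$, then $M\le N/\varepsilon$ and Thm. 4.1 suffices. Assume $p<\varepsilon$.

*Projection.* We use the guarantee of Frequent Directions (Ghashami et al., 2016). Given $Y\in\mathbb R^{M\times D}$ and integers $r<r'$, it computes in $O(MDr')$ operations an orthogonal projection $Q$ of rank at most $r$ such that

$$
\|Y-YQ\|_F^2\le\frac{r'}{r'-r}\sum_{j>r}\sigma_j(Y)^2 .
$$

Take the rows of $Y$ to be the $y_i$, with $r=2N$ and $r'=4N$. If $\min\{M,D\}\le4N$, an exact SVD achieves this within the same cost. The residuals $\rho_i=(I-Q)y_i$ satisfy

$$
\sum_i\|\rho_i\|^2\le2M\sum_{j>2N}\lambda_j. \tag{9}
$$

*A low-cost direction.* The next step is a simple form of sub-isotropic rounding (Bansal, 2019). Any window of $n=4N+2$ indices supports a vector $u\ne0$ with

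$$
\sum_iu_i=0,\qquad\sum_iu_iQy_i=0,\qquad\Big\|\sum_iu_i\rho_i\Big\|^2\le2\sum_iu_i^2\|\rho_i\|^2. \tag{10}
$$

To see this, write $\rho_i=\|\rho_i\|\hat\rho_i$ with unit vectors $\hat\rho_i$, chosen arbitrarily if $\rho_i=0$. Their Gram matrix $C$ has trace $n$, so $C-2I$ has fewer than $n/2$ positive eigenvalues. With $L=\operatorname{diag}(\|\rho_i\|)$, the form $L(C-2I)L$ therefore cannot be positive definite on a subspace of dimension $n/2$. The linear constraints in (10) define a subspace of dimension at least $2N+1=n/2$, which proves the claim.

*Reducing the support.* Start from $q=p\mathbf 1$. While at least $n$ coordinates lie in $(0,\varepsilon)$, take a window of $n$ such coordinates and a vector $u$ satisfying (10). Make a mean-zero step along $u$ to one of the two endpoints of the feasible segment in $[0,\varepsilon]^M$. Each step freezes a coordinate. The final $q$ has sum $N$, mean $p\mathbf 1$, and at most $N/\varepsilon+4N+1$ nonzero entries.

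Along each step, $\sum_iu_iy_i=\sum_iu_i\rho_i$. Orthogonality of martingale increments, (10), the bound $\operatorname{Var}q_i\le\varepsilon p$, and (9) give

$$
\mathbb E\Big\|\sum_iq_iy_i\Big\|^2\le2\sum_i\|\rho_i\|^2\operatorname{Var}q_i\le4\varepsilon R^2\sum_{j>2N}b_j\le8\varepsilon R^2\Psi .
$$

For the last inequality, $\sum_jb_j\le N$ implies $b_j\le1/2$ for $j>2N$, and then $b_j\le2\psi(b_j)$.

*Final rounding.* Run the randomized Alg. 1 from $q$ on its support, with $v_i$ as in Appx. B.5. The inclusion probabilities remain $p$. Conditionally on $q$, apply Thm. 3.4 with the first profile and $h=R^{-1}\sum_iq_iy_i$. Averaging over $q$ and using Lem. 3.1(a),

$$
\mathbb E\frac{2N^2J_2}{R^2}\le8\varepsilon\Psi+\mathbb E\operatorname{Tr}\psi(\operatorname{Sc}(q;v))+\frac34\le(1+8\varepsilon)\Psi+\frac34 .
$$

*Cost.* The projection and residuals cost $O(NMD)$. Between steps, replace only the frozen members of the window. Each index then enters at most once, at cost $O(ND)$ for its Gram entries, and each direction costs $O(N^3)$. The final rounding involves $m=O(N/\varepsilon)$ points and costs $O(m^2D+m^4)$. $\square$

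### B.8 Proof of Thm. 5.1

The upper bounds follow from Thm. 4.1 and the monotonicity of $\psi$. For the lower bounds, scale so that $R=1$.

*From masses to pools.* Consider finitely many atoms $v_j$ in the unit ball, with masses $x_j>0$ summing to $N$. Call them *admissible* if, for every $k$, the $k$-th largest eigenvalue of $B=\sum_jx_jv_jv_j^\top$ is at most $b_k$.

For large $M$, choose integers $m_j$ with sum $M$ such that $x_j^M=Nm_j/M\to x_j$. Then $\eta_M=\max_jx_j^M/x_j$ is at least one and tends to one. The pool with $m_j$ copies of $v_j/\sqrt{\eta_M}$ satisfies $N\Sigma\preceq B$, so it belongs to $\mathcal P$. A coreset containing $z_j$ copies of atom $j$ has

$$
2N^2J_2=\eta_M^{-1}\Big\|\sum_j(z_j-x_j^M)v_j\Big\|^2 .
$$

There are finitely many count vectors $z$ with sum $N$. Letting $M\to\infty$ therefore gives

$$
\mathfrak M_N\ge\min_{z_j\in\mathbb Z_{\ge0},\ \sum_jz_j=N}\Big\|\sum_j(z_j-x_j)v_j\Big\|^2. \tag{11}
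$$

For every integer $z$ and real $x$, the inequality $z^2\ge z$ is equivalent to

$$
(z-x)^2\ge x(1-x)+(1-2x)(z-x). \tag{12}
$$

Put $a_j=\min\{b_j,1/2\}$, so that $\psi(b_j)=a_j(1-a_j)$ and $\sum_ja_j\le N$. Fix $d$ with $b_d>0$, and let $e_1,\dots,e_d$ be orthonormal. At the end of each construction, $d$ increases to the number of positive $b_j$, which may be infinite. Atoms of zero mass are omitted.

*(i) Equal inclusion probabilities.* Give mass $a_j$ to $e_j$ for $j\le d$, and the remaining mass to the origin. This is admissible. Equal inclusion probabilities imply $\mathbb Ez_j=x_j^M$, so (12) gives

$$
\mathbb E[2N^2J_2]\ge\eta_M^{-1}\sum_{j\le d}x_j^M(1-x_j^M).
$$

Letting $M$ and then $d$ increase yields $\mathfrak M^{\rm eq}_N\ge\Psi$.

*(ii) The factor $1/2$.* For $\mu\in[0,1]$, set

$$
r_j^2=\mu+2(1-\mu)a_j\in(0,1],\qquad x_j=\frac{(1-\mu)a_j}{r_j^2},\qquad v_j=r_je_j\qquad(j\le d).
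$$

Then $x_jr_j^2\le b_j$ and $r_j^2(1-2x_j)=\mu$. The total mass is continuous in $\mu$, and equals $d/2$ at $\mu=0$ and zero at $\mu=1$. If $d\le2N$, take $\mu=0$ and put the remaining mass at the origin. Otherwise choose $\mu$ so that the total mass is $N$.

In both cases the atoms are admissible, $\mu\sum_{j\le d}x_j=\mu N$, and $\mu\sum_{j\le d}(z_j-x_j)=0$. By (12),

$$
\sum_{j\le d}r_j^2(z_j-x_j)^2\ge\sum_{j\le d}x_j\,\frac{r_j^2+\mu}2=\frac{(1-\mu)\sum_{j\le d}a_j+\mu N}2\ge\frac12\sum_{j\le d}a_j .
$$

Since $a_j\ge\psi(b_j)$, (11) gives $\mathfrak M_N\ge\Psi/2$.

*(iii) The factor $1-1/\ell$.* We may assume $\ell>1$, so that $b_1>1$ and $\Psi>1$. Let $\beta=\ell/(2\Psi)\in(0,1/2)$. Give mass $a_j$ to

$$
v_j=\sqrt{1-\beta}\,e_j+\sqrt\beta\,(1-2a_j)\,e_1\qquad(2\le j\le d),
$$

and the remaining mass to the origin. All atoms lie in the unit ball.

The nonzero eigenvalues of $B$ are those of the weighted Gram matrix $\big(\sqrt{a_ia_j}\langle v_i,v_j\rangle\big)_{i,j}$. This matrix is $(1-\beta)\operatorname{diag}(a_2,\dots,a_d)$ plus a positive semidefinite matrix of rank at most one, with trace

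$$
\beta\sum_{j=2}^da_j(1-2a_j)^2\le\beta\Psi\le b_1/2 .
$$

Its largest eigenvalue is thus at most $1/2+b_1/2\le b_1$. For $k\ge2$, interlacing bounds its $k$-th eigenvalue by $a_k\le b_k$. Hence the atoms are admissible.

Write $\xi=\sum_{j=2}^d(1-2a_j)(z_j-a_j)$. By (12), the squared norm in (11) is at least

$$
(1-\beta)\Big(\sum_{j=2}^d\psi(b_j)+\xi\Big)+\beta\xi^2\ge(1-\beta)\sum_{j=2}^d\psi(b_j)-\frac{(1-\beta)^2}{4\beta}.
$$

Let $d$ increase. Using $\psi(b_1)=1/4$ and $\ell^2\le\Psi$,

$$
\mathfrak M_N\ge\Psi-\beta\Psi-\frac1{4\beta}+\frac14=\Psi-\frac\ell2-\frac\Psi{2\ell}+\frac14\ge\Big(1-\frac1\ell\Big)\Psi.\qquad\square
$$

### B.9 Proof of Cor. 5.2

If $N\ge(R^2/\lambda_1)^2$, then $b_1\ge\sqrt N\ge\sqrt\Psi$. Thus $\ell=\sqrt\Psi$, and the first claim follows from Thm. 5.1. If every $\lambda_j$ is positive, then each term $\psi(b_j)$ eventually equals $1/4$. Hence $\Psi\to\infty$, which gives the second claim.

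For the power law, the function $x\mapsto\psi(cNx^{-\alpha})$ is nonincreasing and bounded by $1/4$. Therefore $\Psi$ is within $1/4$ of

$$
\int_0^\infty\psi(cNx^{-\alpha})\,dx=(2cN)^{1/\alpha}\Big[\frac14+\frac1{2(\alpha-1)}-\frac1{4(2\alpha-1)}\Big]=\frac{\alpha^2(2cN)^{1/\alpha}}{2(\alpha-1)(2\alpha-1)} .
$$

Multiplying by $R^2/(2N^2)$ gives the stated asymptotic. $\square$
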